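\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tO}{\widetilde{O}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Approximating the joint law of the degrees of an inhomogeneous random graph}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a random graph with independent edges, the covariance matrix $T$ of the degrees is diagonally dominant, and $S=\mathrm{diag}(1/t_{ii})$ is a standard approximation to $T^{-1}$. We prove the corresponding approximation for the law of the degrees itself. Let $\mu_i$ be the expected degrees, $\sigma=\sum_i\mu_i$, and $K$ a constant. We assume that the edge probabilities satisfy $p_{ij}\le K\mu_i\mu_j/\sigma$, that each $\mu_i$ lies in $[\sigma^{-K},\sigma^{1-1/K}]$ and is comparable with $t_{ii}$, and that $ST$ has a spectral gap at both ends. Then, outside a set of probability $O(\sigma^{-c})$ and with relative error $O(\sigma^{-c})$, the probability of a degree sequence $d$ is the product of its marginal probabilities times
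\[
2\det(ST)^{-1/2}\exp\{-\tfrac12(d-\mu)^\top(T^{-1}-S)(d-\mu)\}.
\]
This extends the comparison of the degrees of $G(n,p)$ with independent binomials to edge probabilities of no special form, with bounded, dense or power-law degrees. Given the other assumptions, the gap at the lower end is necessary and sufficient for the degrees to be contiguous to independent variables conditioned on an even sum.
\end{abstract}

\section{Introduction}

We study a random graph $G$ on $\{1,\dots,n\}$ whose edge indicators $X_{ij}$ are independent, with $\Pp(X_{ij}=1)=p_{ij}\in[0,1)$. We put $X_{ii}=p_{ii}=0$. The degree sequence $D=(D_1,\dots,D_n)$ has mean $\mu=(\mu_i)$, where $\mu_i=\sum_jp_{ij}$, and covariance matrix $T=(t_{ij})$, where
\[
t_{ij}=p_{ij}(1-p_{ij})\quad(i\ne j),\qquad t_{ii}=\sum_{j\ne i}t_{ij}.
\]
Let $P$ be the law of $D$, and let $Q$ be the product of the laws of $D_1,\dots,D_n$. The covariance matrix of $Q$ is $S^{-1}$, where $S=\mathrm{diag}(1/t_{ii})$. The likelihood ratio of $N(0,T)$ to $N(0,S^{-1})$ is
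\begin{equation}\label{Lambda}
\Lambda(x)=\det(ST)^{-1/2}e^{q(x)},\qquad q(x)=-\tfrac12x^\top(T^{-1}-S)x .
\end{equation}
We approximate $P(d)$ by $2Q(d)\Lambda(d-\mu)$, where the factor $2$ reflects that the degrees have an even sum. Under conditions (A1)--(A3) below, the relative error tends to zero for almost all $d$. The degrees need not be large, so neither $P$ nor $Q$ need be close to a normal law. Only their ratio is Gaussian.

Entrywise approximations to inverses of diagonally dominant matrices go back to Simons and Yao \cite{SY}; see also \cite{HLW}. They are the basis of central limit theorems for a fixed number of node parameters in network models \cite{YX}. Yan \cite{Yan} proved that the elements of $T^{-1}-S$ are $O(n^{-2})$ when the off-diagonal elements of $T$ lie between two positive constants. This bound keeps the Hilbert--Schmidt norm of $S^{-1/2}(T^{-1}-S)S^{-1/2}$ bounded, and so makes the two normal laws above contiguous. That observation is our starting point. It suggests that all $n$ degrees can be treated as independent at once.

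For $G(n,p)$ such a comparison was conjectured by McKay and Wormald \cite{MW}, who proved it for sparse and for dense graphs. Liebenau and Wormald \cite{LW} settled the remaining densities. Both works rest on the enumeration of graphs with given degrees, which applies because all graphs with the same degrees are equally likely. This fails for general $p_{ij}$. Enumeration formulas for irregular degrees \cite{BH,GW} give $P(d)$, within their ranges, when $p_{ij}$ is a logistic function of $\beta_i+\beta_j$. Isaev and McKay \cite{IM} treat such probabilities on a dense host graph, for bounded differences $\beta_i-\beta_j$ and average degree at least a power of $n$. For general $p_{ij}$, Lin and Reinert \cite{LR} approximate the numbers of vertices of given degrees. We know of no earlier comparison of the whole degree sequence with independent variables for general $p_{ij}$.

From \cite{LW} we take the idea of comparing neighbouring degree sequences through exact recursions. Deleting edges to close such recursions is familiar from correlation decay arguments \cite{BGKNT}. We analyse the recursions by a coupling in which the discrepancy between two degree sequences performs a random walk. The walk is insensitive to the density of the graph, so one proof covers all densities.

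\section{An explicit formula for the likelihood ratio}

For a matrix, $\|\cdot\|$ denotes the largest absolute value of an element and $\|\cdot\|_\infty$ the largest absolute row sum. Put
\[
\sigma=\sum_i\mu_i,\qquad A=T-S^{-1},\qquad B=T^{-1}-S .
\]
The matrix $SA$ is stochastic and similar to a symmetric matrix. Hence $ST=I_n+SA$ has real eigenvalues $2=\lambda_1\ge\lambda_2\ge\dots\ge\lambda_n\ge0$. For a constant $K\ge2$, consider the following conditions.
\begin{itemize}
\item[(A1)] $p_{ij}\le K\mu_i\mu_j/\sigma$ for all $i,j$.
\item[(A2)] $\sigma^{-K}\le\mu_i\le\sigma^{1-1/K}$ and $t_{ii}\ge\mu_i/K$ for all $i$.
\item[(A3)] $\lambda_2\le2-1/K$ and $\lambda_n\ge1/K$.
\end{itemize}
We call an integer vector \emph{even} if its sum is even, and write $Q_0$ for $Q$ conditioned on being even.

\begin{theorem}\label{main}
Assume \textup{(A1)--(A3)}. There are constants $c,C>0$, depending only on $K$, and a set $\mathcal D$ of even vectors such that $P(\mathcal D)$ and $Q_0(\mathcal D)$ are both at least $1-C\sigma^{-c}$, and
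\[
\left|\frac{P(d)}{2Q(d)\Lambda(d-\mu)}-1\right|\le C\sigma^{-c}\qquad\text{for all }d\in\mathcal D .
\]
\end{theorem}

The proof has five steps. Steps 1 and 2 collect estimates. Steps 3 and 4 show that $P/(Q\Lambda)$ changes by $o(\sigma^{-1/2})$, in relative terms, between typical neighbouring sequences. Step 5 deduces that it is almost constant.

We may assume that $\sigma$ is large. The positive constants $c,C$ depend only on $K$ and may change between occurrences. Put
\begin{gather*}
\alpha=\sigma^{-1/K},\qquad \eta=\alpha^{1/8},\qquad \delta=\eta\sigma^{-1/2},\qquad L=\lceil\log^2\sigma\rceil,\qquad \ell=\sigma^{\varepsilon},\\
w_i=\ell(1+\sqrt{\mu_i}),\qquad h_i=(1+\sqrt{\mu_i})/\mu_i .
\end{gather*}
We write $\tO(y)$ for $O(\ell^Cy)$, with an exponent $C$ that does not depend on $\varepsilon$. The number $\varepsilon=\varepsilon(K)>0$ is fixed in Step 5, and is small enough that every term $\tO(\eta)$ tends to zero. ``With high probability'' means with probability $1-O(\sigma^{-3})$. By (A1), (A2) and $p_{ij}\le\sqrt{p_{ij}}$, we have $n\le\sigma^{K+1}$ and
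\begin{equation}\label{basic}
p_{ij}\le K\alpha\mu_i,\quad p_{ij}h_i=O(\sqrt\alpha),\quad p_{ij}h_ih_j=O(\sigma^{-1/2}),\quad
\frac{p_{ij}h_j}{\mu_i}\le K\frac{1+\sqrt{\mu_j}}{\sigma}=O(\delta).
\end{equation}
Let $\one_i$ be the $i$th unit vector. For a pair $e=ij$, put $\one_e=\one_i+\one_j$.

\subsection*{Step 1. The matrix $T^{-1}-S$ and its quadratic form}

\begin{lemma}\label{matrix}
We have $\|B\|=O(1/\sigma)$, $\sum_k(\lambda_k-1)^2=O(1)$ and $\log\det(ST)=O(1)$. There is an integer $N=N(K)\ge1$ such that all elements of $(SA)^{2N+1}S$ are at least $1/(2\sigma)$.
\end{lemma}

\begin{proof}
Let $R=S^{1/2}AS^{1/2}$, whose eigenvalues are $\lambda_k-1$. Let $v_i$ be the $i$th column of $RS^{1/2}$. By (A1) and (A2), $\|SAS\|\le K^3/\sigma$, and therefore
\begin{equation}\label{vi}
|v_i|^2=\sum_{j\ne i}\frac{t_{ij}}{t_{ii}}\cdot\frac{t_{ij}}{t_{ii}t_{jj}}\le\frac{K^3}{\sigma}.
\end{equation}
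The identity $(I_n+R)^{-1}=I_n-R+R(I_n+R)^{-1}R$ gives
\[
B_{ij}=-(SAS)_{ij}+v_i^\top(I_n+R)^{-1}v_j=O(1/\sigma).
\]
Also $\tr R=0$ and $\tr R^2=\sum_it_{ii}|v_i|^2\le K^3$. Together with $\lambda_n\ge1/K$, this bounds the determinant from both sides.

The leading unit eigenvector of $R$ is $(\sqrt{t_{jj}/\tr T})_j$, and its inner product with each $v_i$ is $(\tr T)^{-1/2}$. Hence, for $k\ge2$,
\[
\big|((SA)^kS)_{ij}-1/\tr T\big|=\big|v_i^\top R^{k-2}v_j-1/\tr T\big|\le(1-1/K)^{k-2}K^3/\sigma .
\]
Since $\tr T\le\sigma$, the last assertion follows.
\end{proof}

\begin{lemma}\label{quadratic}
Let $x=D-\mu$, $Z\sim N(0,T)$ and $Z_0\sim N(0,S^{-1})$.
\begin{itemize}
\item[\textup{(a)}] Let $J(x)$ be a homogeneous polynomial of degree $s\in\{1,2\}$ with coefficients at most $1$ in absolute value. Then $\E J^{2r}\le C_r\sigma^{rs}$ for every integer $r\ge1$. The same holds when $D$ has law $Q$.
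\item[\textup{(b)}] $\Pp(|q(Z)|\ge u)+\Pp(|q(Z_0)|\ge u)\le Ce^{-cu}$ for $u\ge0$.
\item[\textup{(c)}] If the first three derivatives of $\varphi$ are bounded by $\Phi$, then
\[
|\E\varphi(q(x))-\E\varphi(q(Z))|\le C\Phi\sigma^{-1/2}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) Write $x=\sum_e\xi_e\one_e$ with $\xi_e=X_e-p_e$, and expand $J^{2r}$. A term has nonzero mean only if each $\xi_e$ in it occurs at least twice, so that it involves at most $rs$ pairs. Now use $\sum_e\E|\xi_e|^k\le\sigma$ for $k\ge2$. Under $Q$ the argument is the same, with an independent copy of $X_{ij}$ at each endpoint.

(b) The two variables have the laws of $\frac12\sum_k(\lambda_k-1)g_k^2$ and $\frac12\sum_k(1-1/\lambda_k)g_k^2$, with independent standard normal $g_k$. In each case the sum of the coefficients and the sum of their squares are $O(1)$, by Lemma \ref{matrix} and $\tr R=0$. So both have a bounded exponential moment.

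(c) We use Lindeberg's method, as in \cite{Ch}. Replace the $\xi_e$ one at a time by independent $N(0,t_e)$ variables. Let $x'$ be an intermediate vector with the term of $e$ omitted, and let $\beta=\one_e^\top Bx'$. Then $\E\beta^4=O(\sigma^{-2})$. The third derivative of $\xi\mapsto\varphi(q(x'+\xi\one_e))$ is
\[
O\big(\Phi(|\beta|+|\xi|/\sigma)^3+\Phi(|\beta|+|\xi|/\sigma)/\sigma\big).
\]
The absolute moments of orders $3$ to $6$ of both versions of $\xi_e$ are $O(t_e)$. So the replacement at $e$ costs $O(\Phi t_e\sigma^{-3/2})$, and we sum over $e$.
\end{proof}

By (a) and Markov's inequality, any family of $\sigma^{O(1)}$ such polynomials satisfies $|J|\le\ell\sigma^{s/2}$ simultaneously, with high probability.

\subsection*{Step 2. Conditioning on one degree}

For a set $F$ of pairs, let $D^F$ be the degree sequence of $G$ after the pairs in $F$ are deleted. Let $\mu^F$ be its mean, $P_F$ its law, and $Q_F$ the product of its marginals.

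\begin{lemma}\label{onesite}
Let $k\ge0$ be an integer with $|k-\mu_i|\le4w_i$, and put $\Delta=(|k-\mu_i|+\sqrt{\mu_i})/\mu_i=\tO(h_i)$.
\begin{itemize}
\item[\textup{(a)}] If $|F|\le2L$, then $\Pp(D_i^F=k)>0$. The ratio $r=\Pp(D_i^F=k-1)/\Pp(D_i^F=k)$ satisfies
\[
r=1+\frac{k-\mu_i}{t_{ii}}+\tO(\eta\Delta)\qquad\text{and}\qquad r=(1+\tO(\eta))\frac{k}{\mu_i}.
\]
\item[\textup{(b)}] If $|F|\le L$, $ij\notin F$ and $p_{ij}>0$, define $y_{ij}$ by $\Pp(X_{ij}=1\mid D_i^F=k)=p_{ij}+t_{ij}y_{ij}$. Then
\[
y_{ij}=\frac{k-\mu_i}{t_{ii}}+\tO(\eta\Delta),\qquad 1+(1-p_{ij})y_{ij}=(1+\tO(\eta))\frac{k}{\mu_i},\qquad p_{ij}y_{ij}=\tO(\eta).
\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) Sums below run over $j$ with $ij\notin F$. Suppose first that $\mu_i\ge\eta^{-2}$. The variance $t$ of $D_i^F$ is $t_{ii}+O(L)$, and $\mu_i^F=\mu_i+O(L)$. At least $\mu_i^F+t>k$ of the remaining $p_{ij}$ are positive, so $k-1$ and $k$ both have positive probability.

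Multiply all the odds $p_{ij}/(1-p_{ij})$ by $r$. The values $k-1$ and $k$ become equally likely, so by log-concavity both are modes. By Darroch's theorem \cite{Da}, a mode of a sum of independent Bernoulli variables is within $1$ of the mean. Thus
\[
\mu_i^F+\sum_j\frac{t_{ij}(r-1)}{1+p_{ij}(r-1)}=k+O(1).
\]
The left side increases with $r$, and equals $\mu_i^F+t(r-1)(1+O(|r-1|))$ for $|r-1|\le1/2$. It follows that $r-1=\tO(\mu_i^{-1/2})$, and then that $r-1=(k-\mu_i)/t_{ii}+\tO(1/\mu_i)$. Both estimates follow, because $\mu_i^{-1/2}\le\eta$.

Suppose now that $\mu_i<\eta^{-2}$. Then $p_{ij}=O(\eta^6)$ and $k=\tO(\eta^{-2})$. Let $E_k$ be the $k$th elementary symmetric function of the remaining odds, and let $o_*=O(\alpha\mu_i)$ be the largest of these odds. We have $E_1=\mu_i(1+\tO(\eta^6))$ and, for $k\ge1$,
\[
(E_1-(k-1)o_*)E_{k-1}\le kE_k\le E_1E_{k-1}.
\]
Hence $E_k>0$ and $r=E_{k-1}/E_k=(1+\tO(\eta^6))k/\mu_i$. The last formula also holds for $k=0$. Since $t_{ii}=\mu_i(1+O(\eta^6))$ and $(k+\mu_i)/\mu_i=O(\Delta/\eta)$, the first estimate holds too.

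(b) Let $r$ be the ratio in (a) for $F\cup\{ij\}$. Then
\[
y_{ij}=\frac{r-1}{1+p_{ij}(r-1)},\qquad 1+(1-p_{ij})y_{ij}=\frac{r}{1+p_{ij}(r-1)},
\]
and $p_{ij}(r-1)=\tO(p_{ij}h_i)=\tO(\eta)$ by \eqref{basic}.
\end{proof}

\subsection*{Step 3. Two recursions}

For an even vector $d\ge0$, put
\[
x=d-\mu,\qquad z=Sx,\qquad\theta=-Bx,\qquad\beta_{ij}=\theta_i+\theta_j,\qquad\gamma_{ij}=t_{ij}z_iz_j\quad(i\ne j).
\]
Thus $\theta$ is the gradient of $q$ at $x$, and
\begin{equation}\label{key}
T\theta=Az .
\end{equation}
Let $\Omega_0$ be the set of such $d$ with
\[
\sum_id_i\le2\sigma,\qquad |x_i|\le w_i,\qquad|\theta_i|\le\ell\sigma^{-1/2}\quad\text{for all }i.
\]
By Bernstein's inequality and Lemma \ref{quadratic}(a), $D\in\Omega_0$ with high probability. On $\Omega_0$, both $\beta_{ij}$ and $\gamma_{ij}$ are $\tO(\sigma^{-1/2})$.

Fix $d\in\Omega_0$. A \emph{state} is a pair $s=(F,k)$, where $|F|\le L$ and $k\ge0$ is an integer vector with $\sum_i|k_i-d_i|\le2L+2$. Define
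\[
W(s)=Q_F(k)\exp\Big\{\theta^\top(k-\mu^F)-\sum_{e\in F}\gamma_e\Big\},\qquad f(s)=\frac{P_F(k)}{W(s)} .
\]
Lemma \ref{onesite} shows that $W(s)>0$.

Let $e=ij\notin F$ with $p_e>0$, and let $\omega\in\{0,1\}$. Put $s_{e,\omega}=(F\cup\{e\},k-\omega\one_e)$, $p_e(\omega)=\Pp(X_e=\omega)$ and $\xi=\omega-p_e$. Bayes' formula gives
\begin{equation}\label{kappa}
\kappa_e(\omega):=p_e(\omega)\frac{W(s_{e,\omega})}{W(s)}
=p_e(\omega)(1+\xi y_{ij})(1+\xi y_{ji})\,e^{-\xi\beta_e-\gamma_e},
\end{equation}
where $y_{ij}$ and $y_{ji}$ are taken at $(F,k_i)$ and $(F,k_j)$. If $k-\omega\one_e$ has a negative coordinate, then $\kappa_e(\omega)=0$ and the corresponding terms below are omitted.

Conditioning on $X_e$, and counting the edges at a vertex $a$ with $k_a\ge1$, we obtain the exact recursions
\begin{align}
f(s)&=\sum_{\omega=0}^1\kappa_e(\omega)f(s_{e,\omega}),\tag{I}\\
f(s)&=\sum_{j:\,aj\notin F}\frac{\kappa_{aj}(1)}{k_a}f(s_{aj,1}).\tag{II}
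\end{align}
Lemma \ref{onesite}(b) gives the sizes of the coefficients:
\begin{equation}\label{kernels}
\kappa_e(0)=(1+\tO(\eta))(1-p_e),\qquad
\frac{\kappa_{aj}(1)}{k_a}=(1+\tO(\eta))\frac{p_{aj}k_j}{\mu_a\mu_j}.
\end{equation}
The next lemma determines their sums much more precisely. It is here that the matrix $T^{-1}-S$ enters.

\begin{lemma}\label{mass}
There is a set $\Omega\subset\Omega_0$, containing $D$ with high probability, with the following property. For $d\in\Omega$, at every state, the coefficients of each recursion \textup{(I)} and \textup{(II)} sum to $1+\tO(\delta)$.
\end{lemma}

\begin{proof}
\emph{Recursion} (I). We have $y_{ij}=\tO(h_i)$ and $y_{ij}-z_i=\tO(\eta h_i+1/\mu_i)$. So \eqref{basic} gives $t_ey_{ij}y_{ji}=\gamma_e+\tO(\delta)$. Under $p_e(\cdot)$, the variable $\xi$ has mean zero and variance $t_e$, and $|\xi|\le1$. Therefore
\begin{align*}
e^{\gamma_e}\sum_\omega\kappa_e(\omega)
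&=1+t_ey_{ij}y_{ji}+O\big(t_e|\beta_e|(|y_{ij}|+|y_{ji}|+|y_{ij}y_{ji}|)+\beta_e^2\big)\\
&=1+\gamma_e+\tO(\delta).
\end{align*}
Since $\gamma_e^2=\tO(1/\sigma)$, this proves the claim for (I).

\emph{Recursion} (II). For $aj\notin F$ with $p_{aj}>0$, put
\[
u_j=\frac{\Pp(X_{aj}=1\mid D_a^F=k_a)}{k_a}=(1+\tO(\eta))\frac{p_{aj}}{\mu_a}.
\]
These numbers sum to $1$. Put also $\psi_j=(1-p_{aj})\beta_{aj}+\gamma_{aj}=\tO(\sigma^{-1/2})$. By \eqref{kappa}, the coefficients sum to $1+\Sigma_1+\Sigma_2$, where
\[
\Sigma_1=\sum_ju_j(1-p_{aj})y_{ja},\qquad
\Sigma_2=\sum_ju_j\big(1+(1-p_{aj})y_{ja}\big)(e^{-\psi_j}-1).
\]
We will choose $\Omega$ so that
\begin{equation}\label{twosums}
\Sigma_1=\frac{(Az)_a}{\mu_a}+\tO(\delta),\qquad \Sigma_2=-\frac{(T\theta)_a}{\mu_a}+\tO(\delta).
\end{equation}
The main terms then cancel by \eqref{key}.

Consider $\Sigma_2$. The factor in front of $e^{-\psi_j}-1$ is $(1+\tO(\eta))p_{aj}k_j/(\mu_a\mu_j)$. These factors have a bounded sum, and each is $\tO(\alpha)$. Replacing $k$ by $d$, and restoring the $j$ with $aj\in F$, affects only $O(L)$ terms. Hence
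\[
\Sigma_2=-\sum_j\frac{p_{aj}}{\mu_a}\Big(1+\frac{x_j}{\mu_j}\Big)\psi_j+\tO(\delta)
=-\frac{(T\theta)_a}{\mu_a}-J_1-J_2-J_3+\tO(\delta),
\]
where
\[
J_1=x_a\sum_j\frac{p_{aj}t_{aj}\,x_j}{\mu_at_{aa}t_{jj}},\qquad
J_2=\sum_j\frac{t_{aj}\,x_j\beta_{aj}}{\mu_a\mu_j},\qquad
J_3=x_a\sum_j\frac{p_{aj}t_{aj}\,x_j^2}{\mu_a\mu_jt_{aa}t_{jj}}.
\]
These quantities depend only on $a$ and $d$. The linear form in $J_1$ has coefficients $O(p_{aj}/(\mu_a\sigma))$, and $w_ap_{aj}/\mu_a=\tO(\sqrt\alpha)$. The quadratic forms in $J_2$ and $J_3$ have coefficients $O(\sigma^{-2})$. By Lemma \ref{quadratic}(a), with high probability and for all $a$,
\[
J_1=\tO(\sqrt{\alpha/\sigma}),\qquad J_2=\tO(1/\sigma),\qquad J_3=\tO(w_a/\sigma).
\]
All three are $\tO(\delta)$. We include these bounds in the definition of $\Omega$.

Consider $\Sigma_1$. Let $y_{ja}^0(d_j)$ be the value of $y_{ja}$ at $(\emptyset,d_j)$. It equals $y_{ja}$ for all but $O(L)$ indices $j$. Each single term of $\Sigma_1$ or of $(Az)_a/\mu_a$ is $\tO(p_{aj}h_j/\mu_a)=\tO(\delta)$, and this remains so with $y^0_{ja}$ in place of $y_{ja}$. It therefore suffices to show that $\sum_{j:\,aj\notin F}\zeta_j(d_j)=\tO(\delta)$, where
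\[
\zeta_j(d_j)=(1-p_{aj})\Big(u_jy_{ja}^0(d_j)-\frac{p_{aj}}{\mu_a}\cdot\frac{d_j-\mu_j}{t_{jj}}\Big).
\]
Fix $a$, $F$ and $k_a$, with $|F|\le L$, $k_a\ge1$ and $|k_a-\mu_a|\le4w_a$. Then the $u_j$ are not random. The variable $\zeta_j(D_j)$ has mean zero, because $\E\,\Pp(X_{aj}=1\mid D_j)=p_{aj}$. It is bounded by $\sigma^{O(1)}$, because $u_j(1-p_{aj})|y^0_{ja}|\le u_j/p_{aj}\le2/\mu_a$. On the event $|D_j-\mu_j|\le w_j$, Lemma \ref{onesite}(b) and (A1) give
\[
\zeta_j(D_j)=\tO(\eta)\,\frac{|D_j-\mu_j|+\sqrt{\mu_j}}{\sigma}.
\]
Let $\zeta_j'$ equal $\zeta_j(D_j)$ on this event and $0$ off it. Then
\[
|\zeta'_j|=\tO(\delta),\qquad\sum_j\E\zeta_j'^2=\tO(\delta^2),\qquad\sum_j|\E\zeta'_j|\le\sigma^{O(1)}e^{-c\ell}.
\]

Finner's inequality \cite{Fi} states that $\E\prod_jg_j\le\prod_j(\E g_j^2)^{1/2}$ for nonnegative functions $g_j$ of independent variables, provided each variable enters at most two of the functions. Each $X_e$ enters two degrees, so we may take $g_j=\exp(\pm\zeta_j'/(\ell^C\delta))$. For a large $C$ the resulting bound is $O(1)$. Hence $|\sum_j\zeta'_j|\le\ell^{C+1}\delta$, except with probability $O(e^{-\ell})$. There are only $\exp(O(\log^3\sigma))$ choices of $(a,F,k_a)$, so with high probability the bound holds for all of them. We include this in the definition of $\Omega$, and \eqref{twosums} follows.
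\end{proof}

\subsection*{Step 4. Coupling two neighbouring degree sequences}

We first need $G$ to contain many paths that alternate between non-edges and edges. Define symmetric random matrices by
\[
U_{ij}=\frac{\sigma p_{ij}(1-X_{ij})}{\mu_i\mu_j},\qquad V_{ij}=\frac{X_{ij}(1-p_{ij})}{\sigma}.
\]
Call $G$ \emph{good} if the following three conditions hold:
\begin{itemize}
\item[(i)] $D\in\Omega$;
\item[(ii)] $\sum_jX_{aj}(1-p_{aj})\ge t_{aa}/2$ whenever $\mu_a\ge\eta^{-2}$;
\item[(iii)] all elements of $(UV)^NU$ are at least $K^{-2N-2}/4$.
\end{itemize}
Note that $\|U\|\le K$. Under (i), the elements of $V$ sum to at most $2$, and its row sums are $\tO(\alpha)$.

\begin{lemma}\label{good}
With high probability, $G$ is good.
\end{lemma}

\begin{proof}
Condition (i) is Lemma \ref{mass}, and (ii) follows from Bernstein's inequality. For (iii), let $\bar U=\E U$ and $\bar V=\E V=A/\sigma$. Elementwise, $\bar U\ge K^{-2}\sigma SAS$. So the elements of $(\bar U\bar V)^N\bar U$ are at least $K^{-2N-2}/2$, by Lemma \ref{matrix}.

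The $(i,j)$ element of $(U-\bar U)\bar V$ is a sum over $k\ne j$ of independent centred terms bounded by $Kt_{kj}/\sigma$. Also $\sum_{k\ne j}t_{kj}^2\le K\alpha\mu_j^2$. By Hoeffding's inequality, with high probability all these elements are $\tO(\sqrt\alpha\,\mu_j/\sigma)$. Then $\|(U-\bar U)\bar V\|_\infty=o(1)$. The same bound holds for the absolute column sums of the transpose $\bar V(U-\bar U)$.

Let $H$ be $U$ or one of the matrices $(\bar U\bar V)^k\bar U$ with $k<N$, so that $\|H\|=O(1)$. To estimate the $(a,b)$ element of $U(V-\bar V)H$, condition on the $X_e$ for the pairs $e$ that meet $\{a,b\}$. This fixes row $a$ of $U$ and column $b$ of $H$. The terms $(V-\bar V)_e$ for these pairs contribute $\tO(\alpha)$ under (i). The other terms are independent and centred, of size $O(1/\sigma)$, with total variance $O(1/\sigma)$. By Bernstein's inequality, $\|U(V-\bar V)H\|=o(1)$ with high probability.

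These bounds give $\|UVU-\bar U\bar V\bar U\|=o(1)$, and $\|UVH-\bar U\bar VH\|=o(1)$ for the nonrandom choices of $H$. Since $\|UV\|_\infty\le2K$, induction on $k$ gives $\|(UV)^kU-(\bar U\bar V)^k\bar U\|=o(1)$ for $k\le N$.
\end{proof}

Let $\mathcal G$ be the set of $d\in\Omega$ with $P(d)>0$ and $\Pp(G\text{ is not good}\mid D=d)\le1/\sigma$. By Markov's inequality, $P(\mathcal G)=1-O(\sigma^{-2})$. Call two nonnegative even vectors \emph{neighbours} if their difference has the form $\pm\one_a\pm\one_b$. When $Q(d)>0$, put
\[
\rho(d)=\frac{P(d)}{Q(d)\Lambda(d-\mu)} .
\]

\begin{lemma}\label{coupling}
If $d\in\mathcal G$ and $d'$ is a neighbour of $d$, then $\rho(d')\ge(1-\tO(\delta))\rho(d)$.
\end{lemma}

\begin{proof}
We use the function $f$ built from $d$. Since $q(d'-\mu)-q(d-\mu)=\theta^\top(d'-d)+O(1/\sigma)$, it suffices to prove
\begin{equation}\label{goal}
f(\emptyset,d')\ge(1-\tO(\delta))f(\emptyset,d).
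\end{equation}

\emph{The process.} Normalize the coefficients of (I) and (II) to sum to one. They then define two kinds of random step. A \emph{test} of a pair $e$ draws $\omega$ and moves from $s$ to $s_{e,\omega}$. A \emph{pick} at a vertex $a$ draws $j$ and moves to $s_{aj,1}$. By Lemma \ref{mass}, each step preserves the expectation of $f$ up to a factor $1+\tO(\delta)$.

We run two copies, started at $(\emptyset,d)$ and $(\emptyset,d')$. Between moves they are in states $(F,k)$ and $(F,k')$ with the same $F$, and $k-k'=\pm\one_a\pm\one_b$. We call the two signed terms \emph{defects}. The process stops as soon as $k=k'$ after a move, and we then say that the copies have \emph{merged}. There are two moves.

A \emph{single move} acts on one defect, at $a$ say. The copy with the larger coordinate at $a$ picks $j$ at $a$, and the other copy tests $aj$. If the outcome is $1$, then $k-k'$ is unchanged. If it is $0$, the defect \emph{jumps} to $j$ and changes sign.

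A \emph{joint move} applies when $k-k'=\one_a-\one_b$. The first copy picks $j$ at $a$ and the second picks $j'$ at $b$. The two picks are coupled so that $j=j'$ with the largest possible probability. Then the first copy tests $bj'$ and the second tests $aj$; the tests are skipped if these are the same pair. There are again at most two defects. If $j=j'$ and both outcomes are $0$, the copies merge.

A \emph{round} proceeds as follows. First make a single move at each positive defect. Next make $2N-1$ successive single moves with one of the two defects, which are now both negative. Finally make a joint move. The round is abandoned at the first single move that does not jump. A round adds at most $2N+3$ pairs to $F$. We run $\lfloor L/(2N+3)\rfloor$ rounds, unless the copies merge earlier. Let $\M$ be the law of this process, and let $s_*$ and $s_*'$ be the final states. Then
\begin{equation}\label{mart}
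\E_{\M}f(s'_*)=(1+\tO(\delta))f(\emptyset,d').
\end{equation}

\emph{A change of measure.} We have no a priori upper bound for $f$, so we estimate the probability of merging under a different law $\M^*$. Draw $G$ conditionally on $D=d$, and read the steps of the first copy from $G$. Thus a test of $e$ has outcome $X_e$, and a pick at $a$ chooses uniformly among the $k_a$ edges of $G$ at $a$ that are not in $F$. The second copy uses the same conditional probabilities as under $\M$, given the past and, in a joint move, given $j$.

Under $\M^*$, given the past, the graph $G\setminus F$ has its original law conditioned on $D^F=k$. So a step of the first copy from $s$ to $\tilde s$ has probability equal to its coefficient in (I) or (II), multiplied by $f(\tilde s)/f(s)$. These ratios telescope, and the density of $\M^*$ with respect to $\M$ is $(1+\tO(\delta))f(s_*)/f(\emptyset,d)$. After merging, $s_*=s'_*$. As $f\ge0$, \eqref{mart} gives
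\begin{equation}\label{com}
\M^*(\text{merge})\le(1+\tO(\delta))\frac{\E_\M f(s_*')}{f(\emptyset,d)}
\le(1+\tO(\delta))\frac{f(\emptyset,d')}{f(\emptyset,d)} .
\end{equation}

\emph{The probability of merging.} Condition on a good $G$ and on the history before a round. We show that the round leads to a merge with probability at least $c$.

Consider a single move at a positive defect at $a$. By \eqref{kernels}, it jumps with probability $1+o(1)$ times the average of $1-p_{aj}$ over the remaining edges $aj$ of $G$. If $\mu_a<\eta^{-2}$, all $p_{aj}$ are $o(1)$. Otherwise, by (ii), the average is at least $(t_{aa}/2-L)/d_a\ge1/(5K)$. So with probability at least $c$, the first part of the round either merges the copies or leaves two negative defects, at $a$ and $b$ say.

Let $\mathcal J$ consist of $a$, $b$, the endpoints of the pairs in $F$, and the vertices where $k$ or $k'$ differs from $d$. Then $|\mathcal J|=O(L)$. Take distinct vertices $j_1,\dots,j_{2N}$ outside $\mathcal J$. The defect jumps from $a$ to $j_1$, and then to $j_2$, with probability
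\[
(1+o(1))\,\frac{p_{aj_1}d_{j_1}}{\mu_a\mu_{j_1}}(1-X_{aj_1})\cdot\frac{X_{j_1j_2}}{d_{j_1}}(1-p_{j_1j_2})
=(1+o(1))\,U_{aj_1}V_{j_1j_2}.
\]
(If $d_{j_1}=0$, the probability and the right side both vanish.) The same formula applies to the later pairs of jumps.

In the last pair, the second jump is replaced by the joint move. Write $j=j_{2N}$. By \eqref{kernels} and (A1), the probability under $\M$ that the first copy picks $j$ is at most $(1+o(1))Kd_j/\sigma$. The probability that the second copy picks $j$ is $(1+o(1))p_{bj}d_j/(\mu_b\mu_j)$. So, given that the first copy picks $j$, the second does so with probability at least $(1+o(1))\sigma p_{bj}/(K\mu_b\mu_j)$. The test of $bj$ has outcome $0$ exactly when $X_{bj}=0$. The copies therefore merge along the given vertices with probability at least
\[
(1+o(1))K^{-1}\,U_{aj_1}V_{j_1j_2}U_{j_2j_3}\cdots V_{j_{2N-1}j_{2N}}U_{j_{2N}b}.
\]

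Different sequences give disjoint events. The sum of these products of $U$ and $V$ over all sequences is $((UV)^NU)_{ab}$. Sequences that repeat a vertex or meet $\mathcal J$ contribute only $\tO(\alpha)$ to it. Indeed, each $j_r$ occurs in one factor $V$, and $V$ has zero diagonal, row sums $\tO(\alpha)$ and total sum at most $2$. By (iii), the round succeeds with probability at least $c$.

It follows that $\M^*(\text{no merge})\le\sigma^{-1}+e^{-cL}=O(\delta)$. With \eqref{com}, this proves \eqref{goal}.
\end{proof}

\subsection*{Step 5. Proof of Theorem \ref{main}}

We abbreviate $q(d-\mu)$ and $\Lambda(d-\mu)$ to $q$ and $\Lambda$. Let $\mathcal B$ be the set of even $d\ge0$ with $\sum_id_i\le3\sigma$ and $|d_i-\mu_i|\le2w_i$ for all $i$. On $\mathcal B$ we have $Q>0$, and $\mathcal B$ contains all neighbours of the elements of $\mathcal G$.

Put $\Gamma=\log(1/\eta)$. Let $\chi:\mathbb R\to[0,1]$ equal $1$ on $[-\Gamma,\Gamma]$ and vanish off $[-\Gamma-1,\Gamma+1]$, with its first three derivatives $O(1)$. For even $d$, define $g(d)=\sqrt{\rho(d)}\,\chi(q)$ on $\mathcal B$, and $g(d)=0$ elsewhere.

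Suppose that $\varphi$ is supported in $[-\Gamma-2,\Gamma+2]$, and that $\varphi$ and its first three derivatives are $O(1)$. Since $\Lambda$ is the Gaussian likelihood ratio, Lemma \ref{quadratic}(c) gives
\begin{equation}\label{transfer}
\E_P[\varphi(q)/\Lambda]=\E\varphi(q(Z_0))+O(e^\Gamma\sigma^{-1/2})=\E\varphi(q(Z_0))+O(\eta).
\end{equation}

\emph{Increments of $g$.} Let $d,d'$ be neighbours with $g(d)\ge g(d')$. If $d\in\mathcal G$, then Lemma \ref{coupling} applies, and the two values of $q$ differ by $\tO(\sigma^{-1/2})$. If $d\notin\mathcal G$, we bound the difference by $g(d)$. Hence all neighbours satisfy
\begin{equation}\label{incr}
(g(d)-g(d'))^2\le H(d)+H(d'),
\end{equation}
where $H=0$ off $\mathcal B$, and on $\mathcal B$
\[
H(d)=\rho(d)\,1_{\{|q|\le\Gamma+1\}}\Big(\ell^C\delta^2+\ell^C\sigma^{-1}1_{\{|q|\ge\Gamma-1\}}+1_{\{d\notin\mathcal G\}}\Big).
\]
We have $Q\rho=P/\Lambda$, and $1/\Lambda=O(1/\eta)$ when $|q|\le\Gamma+1$. For the middle term we use \eqref{transfer} and Lemma \ref{quadratic}(b). This gives
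\begin{equation}\label{EH}
\sigma\,\E_QH=\tO\big(\eta+e^{-c\Gamma}+(\eta\sigma)^{-1}\big)=\tO(\eta^{c}),
\end{equation}
where $c$ does not depend on $\varepsilon$. We now fix $\varepsilon$ so small that the right side is $O(\sigma^{-c})$ for some $c>0$.

\emph{Variance of $g$.} Put $\nu_a=\mu_a/\sigma$, and extend $g$ to odd vectors by $g(d)=\sum_b\nu_bg(d+\one_b)$. Let $Y$ have law $Q$, and write $Y_a=\sum_jY_{aj}$ with all $Y_{aj}\sim\mathrm{Bernoulli}(p_{aj})$ independent. The Efron--Stein inequality \cite{ES} bounds the variance by the sum of the expected conditional variances in the separate variables. Hence
\[
\Var g(Y)\le\sum_{a,j}p_{aj}\E\big[(g(Y+\one_a)-g(Y))^2\,1_{\{Y_{aj}=0\}}\big]
\le\sigma\sum_a\nu_a\E\big(g(Y+\one_a)-g(Y)\big)^2 .
\]
If $Y$ is odd, the last difference is the $\nu$-average over $b$ of $g(Y+\one_a)-g(Y+\one_b)$. If $Y$ is even, it is the $\nu$-average of $g(Y+\one_a+\one_b)-g(Y)$. By Jensen's inequality and \eqref{incr},
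\[
\Var g(Y)\le\sigma\sum_{a,b}\nu_a\nu_b\,\E\big[H(Y)+H(Y+\one_a)+H(Y+\one_b)+H(Y+\one_a+\one_b)\big].
\]
Lemma \ref{onesite}(a) gives $\sum_a\nu_aQ(d-\one_a)\le6Q(d)$ whenever $\sum_id_i\le3\sigma$ and $|d_i-\mu_i|\le3w_i$ for all $i$. Applying this at most twice to each term, we obtain $\Var g(Y)\le C\sigma\E_QH=O(\sigma^{-c})$.

\emph{The constant.} The probability that $Y$ is even is $\frac12+\frac12\prod_e(1-4t_e)=\frac12+O(e^{-2\sigma/K})$. So \eqref{transfer} and Lemma \ref{quadratic}(b) give
\[
\E_{Q_0}g^2=(2+O(e^{-2\sigma/K}))\,\E_P\big[1_{\mathcal B}\,\chi(q)^2/\Lambda\big]=2+O(\sigma^{-c}).
\]
Since $g\ge0$, this and the variance bound show that, for some $c_1=c_1(K)>0$,
\begin{equation}\label{L2}
\E_{Q_0}(g-\sqrt2)^2=O(\sigma^{-4c_1}).
\end{equation}
The same argument proves \eqref{L2} with $\Gamma-1$ in place of $\Gamma$. Define
\[
\mathcal D=\{d\in\mathcal B:\ |q|\le\Gamma,\ |\sqrt{\rho(d)}-\sqrt2|\le\sigma^{-c_1}\}.
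\]
The formula in the theorem holds on $\mathcal D$. By \eqref{L2} for $\Gamma-1$, with $Q_0$-probability $1-O(\sigma^{-4c_1})$ we have $d\in\mathcal B$ and $|q|\le\Gamma$. On this event $g=\sqrt\rho$, so \eqref{L2} for $\Gamma$ gives $Q_0(\mathcal D)=1-O(\sigma^{-2c_1})$.

Finally, put $\Gamma'=\min(\Gamma,c_1\log\sigma)$. By Lemma \ref{quadratic}(b) and (c), $P(|q|>\Gamma')=O(\sigma^{-c})$. Hence
\[
1-P(\mathcal D)\le O(\sigma^{-c})+Ce^{\Gamma'}\,\E_{Q_0}\big[g^2\,1_{\{|g-\sqrt2|>\sigma^{-c_1}\}}\big]
=O(\sigma^{-c})+O(\sigma^{-c_1}).
\]
Theorem \ref{main} follows. \qed

\subsection*{The conditions and two consequences}

Condition (A3) holds for some $K$ whenever any two rows of $SA$, viewed as probability vectors, have overlap bounded away from zero. This is Dobrushin's bound on the eigenvalues of a stochastic matrix. For fixed $\epsilon>0$ and large $n$, the following models satisfy (A1)--(A3) with $K$ independent of $n$.
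\begin{enumerate}
\item Arbitrary probabilities with $m\le p_{ij}\le M$, where $M/m\le1/\epsilon$, $M\le1-\epsilon$ and $m\ge n^{-2+\epsilon}$. This is the analogue of the class in \cite{Yan}. It includes stochastic block models and positive bounded kernels, from below bounded degree up to constant density.
\item Random subgraphs of a graph with minimum degree at least $\epsilon n$, whose simple random walk has absolute spectral gap at least $\epsilon$. Each edge is kept with probability $p\in[n^{-2+\epsilon},1-\epsilon]$.
\item Arbitrary probabilities whose odds are within fixed constant factors of $n^{-1}(n^2/ij)^{s}$, for a fixed $s\in(0,1)$. The expected degrees follow a power law with exponent $1+1/s$, which can be any number above $2$. Here $\mu_i\asymp t_{ii}\asymp(n/i)^s$, and each row of $SA$ is at least $c/n$ at the off-diagonal positions $j\ge n/2$.
\end{enumerate}

We now consider sequences of models with $K$ fixed and $\sigma\to\infty$. Recall that $P$ and $Q_0$ are \emph{contiguous} if a sequence of events has probability tending to zero under one of them exactly when it does under the other.

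\begin{theorem}\label{contig}
Assume \textup{(A1)}, \textup{(A2)} and $\lambda_2\le2-1/K$. Then $P$ and $Q_0$ are contiguous if and only if $\liminf\lambda_n>0$. In that case
\[
d_{\rm TV}(P,Q_0)=d_{\rm TV}\big(N(0,T),N(0,S^{-1})\big)+o(1).
\]
If $\lambda_n\to0$, then $d_{\rm TV}(P,Q_0)\to1$.
\end{theorem}

\begin{proof}
If $\liminf\lambda_n>0$, Theorem \ref{main} applies with a larger $K$. By Lemmas \ref{matrix} and \ref{quadratic}(a), $\log\Lambda$ is bounded in probability under both laws, which gives contiguity. Also
\[
d_{\rm TV}(P,Q_0)=\E_P(1-Q_0/P)_+=\E_P(1-1/\Lambda)_++o(1).
\]
The last integrand is a bounded Lipschitz function of $q$. After smoothing it, Lemma \ref{quadratic}(c) lets us replace $D-\mu$ by $Z$, which gives the Gaussian distance.

Suppose that $\lambda_n\to0$ along a subsequence. Choose $u$ with $STu=\lambda_nu$ and $u^\top S^{-1}u=1$. Then $u_i=v_i^\top S^{-1/2}u/(\lambda_n-1)=O(\sigma^{-1/2})$ by \eqref{vi}, which does not use (A3). Under $P$, the variable $u^\top(d-\mu)$ has mean zero and variance $\lambda_n\to0$. Under $Q$, it is a sum of uniformly small independent terms with total variance one, so it converges to $N(0,1)$. Since $Q_0\le2Q$, a shrinking interval around zero separates the two laws.
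\end{proof}

For a negligible fraction of the total degree, both the parity and the factor $\Lambda$ disappear.

\begin{corollary}
Assume \textup{(A1)--(A3)}, and let $\mathcal U$ be a set of vertices with $\sum_{i\in\mathcal U}\mu_i=o(\sigma)$. Then the total variation distance between the law of $(D_i)_{i\in\mathcal U}$ and the product of its marginals tends to zero.
\end{corollary}

\begin{proof}
By (A2), there is a set $\mathcal U'$, disjoint from $\mathcal U$, whose total expected degree tends to infinity and is $o(\sigma)$. Fix $b>0$ and put $\Lambda_b=\min(\Lambda,b)$. Let $\Lambda_b'$ be the same function evaluated after the coordinates of $d-\mu$ in $\mathcal U\cup\mathcal U'$ are set to zero. Since $\|B\|=O(1/\sigma)$, this changes $q$ by a variable whose second moment under $Q$ is $O(\sum_{i\in\mathcal U\cup\mathcal U'}\mu_i/\sigma)$. Hence $\E_Q|\Lambda_b-\Lambda_b'|\to0$.

Under $Q$, the parity of the sum over $\mathcal U'$ is asymptotically uniform, and it is independent of all other coordinates. So Theorem \ref{main} gives, uniformly over events $\mathcal E$ that depend only on the coordinates in $\mathcal U$,
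\[
P(\mathcal E)\ge2\E_Q[1_{\rm even}1_{\mathcal E}\Lambda_b]-o(1)=Q(\mathcal E)\,\E_Q\Lambda'_b-o(1).
\]
In the same way, $\E_Q\Lambda_b'=2\E_Q[1_{\rm even}\Lambda_b]+o(1)\ge P(\Lambda\le b)-o(1)$. Now let $b\to\infty$.
\end{proof}

\section{Discussion}

For $G(n,p)$, the matrix $ST$ has the eigenvalue $2$ once and the eigenvalue $(n-2)/(n-1)$ with multiplicity $n-1$. For typical $d$, the factor $2\Lambda$ is then asymptotic to $\sqrt2\exp(\zeta^2/4)$, where $\zeta=\sum_i(d_i-\mu_i)/\sqrt{\tr T}$. It doubles the variance of the total degree, which is the role of the random parameter in the binomial model of \cite{MW,LW}. For a general graph, every eigenvalue of $ST$ that stays away from $1$ contributes a factor of the same kind. In the homogeneous case the results of \cite{LW} are more precise than ours, since they hold on an explicit set with superpolynomially small complement. Our set $\mathcal D$ is defined implicitly, and we have not optimized the exponent $c$.

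Theorem \ref{contig} shows that the lower bound on $\lambda_n$ is needed for contiguity. The bound on $\lambda_2$ cannot be removed either. A disjoint union of two copies of $G(n,1/2)$ satisfies the other conditions, but its degrees obey two parity constraints.

Nor can (A1) be removed. Take a $k$-regular graph with absolute spectral gap bounded away from zero and $k=o(n)$, and keep each edge with probability $1/2$. Conditions (A2) and (A3) hold. Consider the sum of $(d_i-\mu_i)(d_j-\mu_j)$ over the edges $ij$ of the host graph. It has mean $nk/8$ under $P$, mean $0$ under $Q$, and variance $O(nk^3)$ under both. So $P$ and $Q_0$ are asymptotically singular.

In this example $\sum_i(\lambda_i-1)^2=n/k$ diverges, so the two normal laws separate as well. We do not know whether Theorem \ref{contig} remains true when (A1) is weakened to a bound on $\sum_i(\lambda_i-1)^2$ together with $\max_{i,j}p_{ij}/\mu_i\to0$.

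\begin{thebibliography}{99}

\bibitem{BH} A. Barvinok and J. A. Hartigan. The number of graphs and a random graph with a given degree sequence. \emph{Random Structures Algorithms} 42 (2013), 301--348.

\bibitem{BGKNT} M. Bayati, D. Gamarnik, D. Katz, C. Nair and P. Tetali. Simple deterministic approximation algorithms for counting matchings. \emph{Proc. 39th ACM Symposium on Theory of Computing} (2007), 122--127.

\bibitem{Ch} S. Chatterjee. A generalization of the Lindeberg principle. \emph{Ann. Probab.} 34 (2006), 2061--2076.

\bibitem{Da} J. N. Darroch. On the distribution of the number of successes in independent trials. \emph{Ann. Math. Statist.} 35 (1964), 1317--1321.

\bibitem{ES} B. Efron and C. Stein. The jackknife estimate of variance. \emph{Ann. Statist.} 9 (1981), 586--596.

\bibitem{Fi} H. Finner. A generalization of H\"older's inequality and some probability inequalities. \emph{Ann. Probab.} 20 (1992), 1893--1901.

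\bibitem{GW} P. Gao and N. Wormald. Enumeration of graphs with a heavy-tailed degree sequence. \emph{Adv. Math.} 287 (2016), 412--450.

\bibitem{HLW} C. J. Hillar, S. Lin and A. Wibisono. Inverses of symmetric, diagonally dominant positive matrices and applications. arXiv:1203.6812.

\bibitem{IM} M. Isaev and B. D. McKay. Asymptotic enumeration of graph factors by cumulant expansion. arXiv:2508.18731.

\bibitem{LW} A. Liebenau and N. Wormald. Asymptotic enumeration of graphs by degree sequence, and the degree sequence of a random graph. \emph{J. Eur. Math. Soc.} 26 (2024), 1--40. arXiv:1702.08373.

\bibitem{LR} K. Lin and G. Reinert. Joint vertex degrees in an inhomogeneous random graph model. arXiv:0912.4812.

\bibitem{MW} B. D. McKay and N. C. Wormald. The degree sequence of a random graph. I. The models. \emph{Random Structures Algorithms} 11 (1997), 97--117.

\bibitem{SY} G. Simons and Y.-C. Yao. Approximating the inverse of a symmetric positive definite matrix. \emph{Linear Algebra Appl.} 281 (1998), 97--103.

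\bibitem{Yan} T. Yan. Approximating the inverse of a diagonally dominant matrix with positive elements. arXiv:1902.00668.

\bibitem{YX} T. Yan and J. Xu. A central limit theorem in the $\beta$-model for undirected random graphs with a diverging number of vertices. \emph{Biometrika} 100 (2013), 519--524.

\end{thebibliography}

\end{document}
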